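# Which Exploration Rules Never Drop? A Characterization of Probability Matching in Offline-to-Online Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Hu et al. (2024) recommend probability matching for offline-to-online fine-tuning, on the grounds that optimism causes a sudden loss of performance and pessimism stalls. Their main guarantee is a regret upper bound, which neither rules out a drop nor excludes other designs. We turn the recommendation into an exact characterization.

We consider all *local rules*, which replace each unknown reward by an arbitrary randomized function of its own data and then plan. Bonuses, penalties, perturbations and bootstraps are examples. With known transitions, **a local rule has nondecreasing Bayesian expected return and sublinear regret on every instance if and only if it is posterior sampling.** This holds for tabular rewards and for linear-Gaussian rewards. In the tabular case, every other consistent rule except the greedy one can lose return of order $H$, the horizon, after a single online episode.

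We also constrain all time-varying schedules and classify all randomly rescaled posterior samplers. With unknown transitions, no local rule has both properties, and posterior sampling itself can fall from nearly the best return to nearly the worst. A simple non-local modification controls this fall for every prior.

## 1 Introduction

A policy trained offline often gets worse when online fine-tuning begins (Nakamoto et al., 2023). Hu et al. (2024) trace this to a dilemma. An optimistic agent abandons what it knows, and a pessimistic agent stops improving. They propose Thompson sampling (TS) as the way out and single it out as the one principle suited to the transition.

This proposal contains two claims: that TS does not drop, and that the alternatives fail. A regret bound does not establish the first, because performance can fall sharply while staying inside the bound. Counterexamples to upper and lower confidence bounds (UCB and LCB) do not establish the second. We therefore ask:

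*Which exploration rules find the optimal policy without ever losing expected return along the way?*

For a large class of rules, the answer is TS and nothing else. The reason is as follows. A rule that is not greedy sometimes misjudges the return of its own policy. Over a long horizon, this produces two routes that look equally good but differ in return by order $H$. If an observation changes the rule's average reward distribution in any way, the first episode can tip the agent onto the worse route. So that distribution must be a martingale, and the only martingale that learns is the posterior.

We make three contributions.

1. We characterize TS as the only local rule that learns and never drops, and we bound the drop of the others from below (Theorems 1–3).
2. We examine what changes when a rule varies with time or shares randomness between states (Theorems 5 and 6).
3. We show that unknown transitions defeat every local rule, TS included (Theorem 7), and give a non-local remedy (Proposition 8).

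### 1.1 Related Works

**Offline-to-Online RL.** Sentenac et al. (2025) and Chandak et al. (2026) balance regret against the optimum with regret against the logging policy. The former use an exploration budget in the style of conservative bandits (Wu et al., 2016). Chen (2026) bounds the regret of information-directed sampling with known transitions and linear-Gaussian rewards. These works control cumulative performance of particular algorithms.

**Monotone Learning.** Bousquet et al. (2022) construct monotone learners for classification. Liu et al. (2024) bound the suboptimality of bandit and RL algorithms by a decreasing envelope. Whitmeyer (2023) characterizes Bayesian updating, among distortions of it, by the requirement that information be valuable. Our question is similar in spirit, but our agents randomize and are tested only on data they collect themselves.

**Bayesian RL.** The closest result is Lemma 4.6 of Sellke and Slivkins (2021). It implies that the expected reward of TS is nondecreasing for independent Bernoulli arms, and the tabular half of Theorem 2 follows their correlation argument. Sellke (2023, Proposition 3.8) shows that the related persistence of incentive compatibility fails in Gaussian linear bandits. We show that monotonicity of the return survives there.

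Qu et al. (2025) write two-armed TS as a regularized optimization and show that rescaling the regularizer can cause incomplete learning. Sellke and Valiant (2026) prove that TS is 2-competitive for mistakes. The link between martingales and posteriors goes back to Doob (1949); see also Fong et al. (2023). We know of no earlier result that derives posterior sampling from monotonicity of the return.

## 2 Preliminaries

### 2.1 Episodic Reinforcement Learning

We use finite MDPs with horizon $H$ and a separate set of states for each step. The initial distribution and transitions are known until Section 3.3. Each state-action pair has either a known real reward or an unknown mean reward.

An *instance* is an MDP together with an offline dataset. All expectations are taken under the posterior given that dataset. Let $J_k$ be the expected return of online episode $k$, and let $J^*$ be the expected optimal value. Define
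$$\mathrm{BayesRegret}(K)=\sum_{k=1}^K (J^*-J_k).$$

An agent is **drop-free** if $J_{k+1}\ge J_k$ for every $k$ on every instance. It **learns** if $\mathrm{BayesRegret}(K)=o(K)$ on every instance.

### 2.2 Reward Models

**Tabular.** The unknown means $\theta$ are independent draws from a fixed prior $\beta$ with finite variance. Rewards have density $f(y\mid\theta)$ and mean $\theta$. We assume that $f$ is bounded in $\theta$ for each $y$ and has monotone likelihood ratio. Bernoulli, Poisson and fixed-variance Gaussian rewards qualify.

A *record* $x$ is a finite sequence of rewards with positive marginal likelihood. Its posterior is $\beta_x$, with mean $\mu_x$. The offline dataset assigns an arbitrary record to each unknown pair.

**Linear.** Each unknown pair has mean $\langle\phi(s,a),w\rangle$ and standard Gaussian noise. The dimension and the features are arbitrary. The belief after the offline phase is an arbitrary nondegenerate Gaussian $N(m,\Sigma)$.

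### 2.3 Local Rules

A tabular **local rule** is a probability kernel $x\mapsto\nu_x$ from records to the real line. At the start of each episode, the agent draws a *surrogate* reward $Z\sim\nu_x$ independently at each unknown pair, using that pair's current record. Known rewards are left unchanged. It then follows the optimal policy for these rewards, computed by backward induction. Ties go to the first action in the instance's ordering.

Let $\nu_x^+=\mathbb E[\nu_{xy}]$, where $y$ is drawn from the posterior predictive distribution given $x$. We require $\nu_x$ and $\nu_x^+$ to have finite second moments. A rule is:

- **TS** if $\nu_x=\beta_x$ for all $x$;
- **greedy** if $\nu_x$ is the point mass at $\mu_x$ for all $x$;
- **balanced** if $\nu_x^+=\nu_x$ for all $x$;
- **consistent** if, for every $x$, a draw from $\nu_{xy_1\cdots y_n}$ converges to $\theta$ in probability when $\theta\sim\beta_x$ and the $y_i$ are i.i.d. from $f(\cdot\mid\theta)$.

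Local rules include count-based UCB and LCB, posterior quantiles, reward perturbations, freshly drawn bootstraps, and tempered or misspecified posteriors.

In the linear model, a local rule measurably assigns a law for a surrogate parameter $\tilde w$ to each Gaussian belief in each dimension. Locality means that a product of beliefs is sent to the product of their laws. We impose the same moment condition, before and after one observation. TS sends each belief to itself.

## 3 Theoretical Analysis

### 3.1 Characterization of Probability Matching

**Theorem 1 (Main result).** *In either reward model, a local rule is drop-free and learns if and only if it is TS.*

*Proof.* See Appendix A.3.

The next two theorems supply the two directions.

**Theorem 2 (TS never drops).** *In either reward model, TS satisfies $J_1\le J_2\le\cdots$ and $J_k\to J^*$. Hence*
$$J^*-J_K\le\min\{J^*-J_1,\ \mathrm{BayesRegret}(K)/K\}.$$

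*Proof.* See Appendix A.1.

No coverage assumption is needed. In these models, every offline guarantee for TS persists throughout fine-tuning, and every cumulative guarantee gives a guarantee for the last episode.

For the converse, define a *cell* $(x,c)$ to be a state with two actions that share the same transition law. The first has known reward $c$. The second has its own unknown reward, with record $x$. A local rule plays the second action exactly when $Z>c$. The surrogate value and the true expected reward of the cell are
$$u(x,c)=\mathbb E\max(Z,c),\qquad v(x,c)=c+(\mu_x-c)\,\mathbb P(Z>c).$$
With $Z^+\sim\nu_x^+$, set
$$
\begin{aligned}
\gamma(x,c)&=u(x,c)-v(x,c)=\mathbb E\big[(Z-\mu_x)\mathbf 1\{Z>c\}\big],\\
\delta(x,c)&=\mathbb P(Z>c)\,\big(\mathbb E\max(Z^+,c)-\mathbb E\max(Z,c)\big).
\end{aligned}
$$
Thus $\gamma$ measures how far the rule misjudges its own reward, and $\delta$ is the expected change in its valuation after one visit.

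**Theorem 3 (A sudden drop).** *Suppose a tabular local rule has $\gamma:=|\gamma(x,c)|>0$ and $\delta:=|\delta(x',c')|>0$. Let $B$ bound $|c|$, $|c'|$, and the root second moments of the posterior, of $\nu$ and of $\nu^+$ at both records. For every*
$$H\ge 2\cdot10^5\,\frac{B^3}{\gamma\delta^2}$$
*there is an instance with horizon $H$, $H$ states per step, two actions and known rewards in $[-3B,3B]$, on which*
$$J_2\le J_1-\gamma H/20 .$$

*Proof.* See Appendix A.2.

**Corollary 4.** *Every tabular local rule that is neither greedy nor balanced loses $\Omega(H)$ between its first two episodes on some instance of each large horizon $H$. The only consistent drop-free local rules are greedy and TS.*

*Proof.* See Appendix A.3.

Tolerating drops of size $o(H)$ would therefore admit no further consistent rules. Table 1 summarizes the result.

| Doctrine | Surrogate reward | Outcome |
|---|---|---|
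| Optimism or pessimism | Mean plus or minus a bonus | Can drop by $\Omega(H)$ |
| Approximate matching | Any other non-greedy law that is not the posterior | Can drop by $\Omega(H)$ |
| Greed | Posterior mean | Never drops, fails to learn |
| Probability matching | Posterior sample | Never drops, learns |

*Table 1. Consistent tabular local rules, with known transitions and a nondegenerate prior.*

Theorem 3 also covers rules tuned to the size of the MDP, since that size depends only on $H$. For example, take prior $N(0,1)$, unit noise, and the posterior mean plus $\kappa$ posterior standard deviations, with $|\kappa|\ge1$. Use empty records and $c=c'=-3|\kappa|$. Then $Z=\kappa$ and $Z^+\sim N(\kappa/\sqrt2,1/2)$, so
$$B=3|\kappa|,\qquad \gamma=|\kappa|,\qquad \delta\ge(1-2^{-1/2})|\kappa|-\mathbb E(c-Z^+)_+\ge|\kappa|/5 .$$
Above one absolute horizon, UCB and LCB thus drop for every such confidence radius. In particular, staying pessimistic does not protect against a drop.

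### 3.2 Schedules and Shared Randomness

Hu et al. (2024) observe experimentally that switching from LCB to UCB performs poorly under each interpolation they try. A *schedule* uses a tabular local rule $\nu^k$ in episode $k$.

**Theorem 5 (Schedules).** *Every drop-free schedule has the following properties.*

1. *For each record $x$, the probability $\nu_x^k((c,\infty))$ is nonincreasing in $k$ if $c>\mu_x$, and nondecreasing in $k$ if $c<\mu_x$.*
2. *The laws $\nu_x^k$ converge weakly, and the limit rule is greedy or balanced. If $\nu^1$ is consistent, the limit is greedy or TS.*

*Proof.* See Appendix A.4.

By the first part, any schedule that moves a surrogate from below the posterior mean to above it has a drop, however slowly it moves.

Independence across pairs is a real hypothesis of Theorem 1. Consider the following non-local agent in the linear model. In each episode it draws one number $\lambda\sim\rho$ and one sample $w'$ from its belief $N(m,\Sigma)$. It plans with
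$$\tilde w=m+(w'-m)/\lambda .$$

**Theorem 6 (Random rescaling).** *Let $\rho$ have compact support in $(0,\infty)$. This agent is drop-free if and only if $\rho$ is unimodal about $1$. That is, apart from a possible atom at $1$, it has a density that is nondecreasing on $(0,1)$ and nonincreasing on $(1,\infty)$.*

*Proof.* See Appendix A.5.

Shared randomness therefore allows new drop-free agents, but in this family they must all peak at probability matching.

This has a useful consequence. Suppose a sampler has the correct mean, but its noise is off by an unknown constant factor in $[1/a,a]$. Every fixed correction other than the exact one can drop. Drawing $\lambda$ uniformly from $[1/a,a]$ is drop-free, because the effective $\lambda$ is then uniform on an interval containing $1$.

### 3.3 Unknown Transitions

Take Bernoulli rewards with the uniform prior. Also allow pairs with two possible successors and an unknown transition probability, with independent uniform priors. A local rule now additionally draws a surrogate probability, independently at each such pair, from a law determined by that pair's transition record. Drawing everything from the posterior gives the PSRL algorithm of Osband et al. (2013).

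**Theorem 7 (The dilemma returns).** *In this model, no local rule both learns and is drop-free. Moreover, for every $\varepsilon\in(0,1)$ there is an instance with $H=3$ and returns in $[0,1]$ on which PSRL has*
$$J_1\ge1-\varepsilon\qquad\text{and}\qquad J_k\le\varepsilon\quad\text{for some }k .$$

*Proof.* See Appendix A.6.

In this instance PSRL prefers a risky region from the outset but does not know how to reach it. Performance collapses once it learns the way. The no-drop intuition of Hu et al. (2024) is therefore exact for the reward uncertainty of Section 2.2, and false in general for transition uncertainty.

## 4 Method

Theorem 7 calls for a non-local decision. We borrow exploration budgeting from Wu et al. (2016) and set the budget using posterior regret.

Allow any prior over finite MDPs with common states and actions and bounded returns. For a belief $\beta$, define
$$G(\beta)=\min_\pi\mathbb E_\beta[V^*-V^\pi],$$
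where $\pi$ ranges over deterministic Markov policies. Let $R(\beta)\ge G(\beta)$ be the expected suboptimality of one TS episode.

**Algorithm 1: Paced posterior sampling.** Fix $\varepsilon>0$ and start from the offline posterior $\beta_1$. In episode $k$:

1. Compute $G=G(\beta_k)$ and $R=R(\beta_k)$.
2. Set $p_k=1$ if $R\le(1+\varepsilon)G$. Otherwise set $p_k=\varepsilon G/(R-G)$.
3. With probability $p_k$, run a TS episode and update the belief.
4. Otherwise, play a policy attaining $G$ and keep the belief unchanged.

**Proposition 8.** *For every prior, every $j\le k$ and every $K$, Algorithm 1 satisfies*
$$J^*-J_k\le(1+\varepsilon)\min\{G(\beta_1),\ J^*-J_j\},$$
$$\mathrm{BayesRegret}(K)\le(1+1/\varepsilon)\,\mathrm{BayesRegret}_{\rm TS}(K).$$

*Proof.* See Appendix A.7.

This is approximate monotonicity. Every episode is nearly as good as the Bayes-optimal offline Markov policy, and every Bayesian regret bound for TS is retained up to the stated factor.

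## 5 Conclusion

With known transitions, probability matching is the only local rule that both learns and never drops. With unknown transitions no local rule does both, but pacing limits any rise in suboptimality to a factor of $1+\varepsilon$.

These results concern expected return under a correctly specified prior, and we have not optimized the constants. They do not cover neural ensembles with persistent bootstrap masks, such as the BOORL algorithm of Hu et al. (2024). Classifying drop-free agents with arbitrary shared randomness remains open.

## A Missing Proofs

### A.1 Proof of Theorem 2

In the tabular model, let $w$ be the vector of unknown means. In both models, each deterministic policy has value $\langle z_\pi,w\rangle+c_\pi$, with $z_\pi$ and $c_\pi$ known. Write $\pi(w)$ for the planner's choice at $w$.

**Monotonicity.** A posterior sample is independent of $w$ and has the same law. So the expected return of TS at a belief $\beta$ is
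$$T(\beta)=\mathbb E_\beta\big[\langle z_{\pi(w)},\mathbb E_\beta w\rangle+c_{\pi(w)}\big].$$
Let $\beta'$ be the belief after observing one reward $y$ at a given pair. The tower property gives
$$\mathbb E\,T(\beta')-T(\beta)=\mathbb E\big\langle z_{\pi(w)},\ \mathbb E[w\mid y]-\mathbb Ew\big\rangle .$$
This is nonnegative by Lemma B.1, applied as follows.

- In the tabular model, let $\xi$ be the mean of the observed pair and let $\psi$ be its coordinate vector.
- In the linear model, for an observed feature $\phi\ne0$, take $\xi=\langle\phi,w\rangle$ and $\psi=\Sigma\phi/(\phi^\top\Sigma\phi)$. Then $w-\xi\psi$ and $\xi$ are jointly Gaussian and uncorrelated, hence independent.

Known rewards, zero features, transitions and the agent's own random draws do not change the belief. So $T$ is a submartingale along the sequence of observations, and $J_{k+1}\ge J_k$.

**Convergence.** Let $\mathcal F_k$ be the history before episode $k$. For a pair $i$, let $r_i$ be its mean reward and $d_i$ its visit probability under $\pi(w)$. Probability matching and martingale convergence give
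$$J^*-J_k=\sum_i\mathbb E\big[d_i(r_i-\mathbb E[r_i\mid\mathcal F_k])\big]\longrightarrow\sum_i\mathbb E\big[d_i(r_i-\mathbb E[r_i\mid\mathcal F_\infty])\big].$$

Episode $k$ visits $i$ with conditional probability $\mathbb E[d_i\mid\mathcal F_k]$, which converges to $q_i=\mathbb E[d_i\mid\mathcal F_\infty]$. On $\{q_i=0\}$ we have $d_i=0$ almost surely. On $\{q_i>0\}$, the conditional Borel–Cantelli lemma gives infinitely many visits. There $r_i$ is the limit of its empirical means, so $r_i=\mathbb E[r_i\mid\mathcal F_\infty]$. Every term of the limit is therefore zero. ∎

### A.2 Proof of Theorem 3

Write $u=u(x,c)$, $v=v(x,c)$ and $u'=u(x',c')$. Let $\iota$ and $\iota'$ be the signs of $\gamma(x,c)$ and $\delta(x',c')$. Each of $\gamma,\delta,|u|,|u'|$ is at most $2B$. Set
$$n=\lceil(40B/\delta)^2\rceil,\qquad M=H-1-n .$$
Then $400\le n\le1604B^2/\delta^2$, so $H\ge104nB/\gamma$. Since $1+n\le4nB/\gamma$,
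$$M\ge100nB/\gamma,\qquad M\ge H/2. \tag{1}$$

**The instance.** The initial state has two actions with reward zero. They lead to two roads of $M$ steps each.

- The *uncertain road* has $M$ cells $(x,c)$ at each step. The state is drawn uniformly among them, independently of the past.
- The *known road* pays $\ell=u+\iota n\delta/(4M)$ at each step.

Call the uncertain road *bad* if $\iota=1$, and call the known road bad if $\iota=-1$. The other road is *good*.

The last $n$ steps follow one of two chains, shared by both roads. The *probe* consists of $n$ cells $(x',c')$. The other chain pays the known reward $u'$ at each step. The good road enters the probe with probability $1/2$. The bad road enters it with probability $(1+\iota')/2$.

All known rewards lie in $[-3B,3B]$. Adding unreachable states and duplicate known actions gives the stated sizes.

**A coupling.** Independently for each cell, draw its true mean $\theta$, its first online reward $y$, and a surrogate $Z^+$ from the record extended by $y$. Independently of these, draw two independent surrogates $Z_1,Z_2$ from its original record. Also draw in advance the $M$ cells that the uncertain road would visit in episode 1, and the fair coin at the end of the good road.

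Episode 1 uses $Z_1$. Episode 2 uses $Z^+$ where the unknown action was played in episode 1, and $Z_2$ elsewhere. This reproduces the law of the first two episodes.

**Concentration.** Let $Z$ denote the surrogate used in episode $k$. The surrogate value and true value of the uncertain road are
$$W_k=\frac1M\sum\max(Z,c),\qquad Y_k=\frac1M\sum\big(\theta\mathbf 1\{Z>c\}+c\mathbf 1\{Z\le c\}\big),$$
where the sums run over its $M^2$ cells.

If $Z_1$ is used throughout, or $Z_2$ is used throughout, the summands are i.i.d. Their means are $u$ and $v$, and their variances are at most $B^2$. Each normalized sum then has standard deviation at most $B$.

In episode 2, only the $M$ preselected cells can differ from this. A changed summand moves by at most $|Z^+-Z_2|$ in the first sum and $|\theta-c|$ in the second. Both have mean at most $2B$. Hence
$$\mathbb E|W_k-Mu|\le3B,\qquad\mathbb E|Y_k-Mv|\le3B\qquad(k=1,2). \tag{2}$$

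Let $W_k'$ be the surrogate value of the probe. At each probe cell, put $\hat Z=Z^+$ if $Z_1>c'$, and $\hat Z=Z_2$ otherwise. Let $W^+=\sum\max(\hat Z,c')$. If episode 1 enters the probe, then $W_2'=W^+$. The summands of $W^+$ are i.i.d. with mean $u'+\iota'\delta$ and variance at most $B^2$. Thus
$$\mathbb E|W_1'-nu'|\le B\sqrt n,\qquad\mathbb E|W^+-n(u'+\iota'\delta)|\le B\sqrt n. \tag{3}$$

**The agent changes roads.** The surrogate advantage of the bad road over the good road is
$$D_k=\iota(W_k-Mu)+\frac{\iota'}2(W_k'-nu')-\frac{n\delta}4 .$$
Let $D^+$ be $D_2$ with $W^+$ in place of $W_2'$. By (2) and (3), both $\mathbb E|D_1+n\delta/4|$ and $\mathbb E|D^+-n\delta/4|$ are at most $3B+B\sqrt n/2\le B\sqrt n$. Markov's inequality gives
$$\max\{\mathbb P(D_1\ge0),\ \mathbb P(D^+\le0)\}\le\frac{4B}{\delta\sqrt n}\le\frac1{10}.$$

So episode 1 takes the bad road with probability at most $1/10$. Episode 2 takes it whenever $D_1<0$, the coin selects the probe, and $D^+>0$. This event has probability at least $1/2-2/10=3/10$.

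**The return falls.** The true value of the policy in episode $k$ is
$$M\max(u,v)-M\gamma\,\mathbf 1\{\text{bad road}\}+e_k,$$
where
$$|e_k|\le|Y_k-Mv|+\frac{n\delta}4+n|u'|+\sum_{\rm probe}(|\theta|+|c'|).$$
Therefore $\mathbb E|e_k|\le3B+4.5nB\le5nB$. By (1),
$$J_1-J_2\ge\frac{M\gamma}5-10nB\ge\frac{M\gamma}{10}\ge\frac{\gamma H}{20}.\qquad∎$$

### A.3 Proofs of Corollary 4 and Theorem 1

**Corollary 4.** The first assertion follows from Theorem 3 and Lemma B.2.

For a balanced rule, a draw from $\nu_{xy_1\cdots y_n}$ has marginal law $\nu_x$ for every $n$. Consistency then forces $\nu_x=\beta_x$.

Conversely, TS is drop-free by Theorem 2. Greedy is drop-free because its conditional expected return is a convex function of the posterior mean, which is a martingale. ∎

**Theorem 1, tabular model.** Theorem 2 gives sufficiency. Suppose now that $\nu$ is drop-free and learns. Then $J_k\to J^*$ on every instance, and $\nu$ is greedy or balanced by Corollary 4.

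Take the one-step instance consisting of a cell $(x,c)$, where $c$ is not an atom of $\beta_x$. Let $I_k$ indicate that episode $k$ plays the unknown action. A wrong choice costs $|\theta-c|$, so for every $\eta>0$,
$$\mathbb P\big(I_k\ne\mathbf 1\{\theta>c\}\big)\le\mathbb P(|\theta-c|<\eta)+(J^*-J_k)/\eta .$$
It follows that $\mathbb P(I_k=1)\to\beta_x((c,\infty))$.

Let $x_k$ be the record before episode $k$. If $\nu$ is balanced, then $\nu_{x_k}((c,\infty))$ is a martingale. Indeed, the record either stays fixed or is extended by a posterior predictive draw. So $\mathbb P(I_k=1)=\nu_x((c,\infty))$ for all $k$. The tails of $\nu_x$ and $\beta_x$ therefore agree outside a countable set, and $\nu_x=\beta_x$.

If $\nu$ is greedy and $c>\mu_x$, then $I_k=0$ for all $k$. Hence $\beta_x$ has no mass above its mean. It is a point mass, and again $\nu_x=\beta_x$.

**Theorem 1, linear model.** Sufficiency is again Theorem 2. For necessity, fix a Gaussian belief and a feature $\phi\ne0$. Give each unknown pair its own independent block of parameters with this belief, and use the feature $\phi$ in that block.

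After updating the blocks by arbitrary records, this realizes every tabular Gaussian instance whose prior is the law of $\langle\phi,w\rangle$. By locality, the linear rule induces a tabular local rule, which is drop-free and learns. The tabular result at the empty record shows that $\langle\phi,\tilde w\rangle$ and $\langle\phi,w\rangle$ have the same law. Since $\phi$ was arbitrary, the Cramér–Wold theorem completes the proof. ∎

### A.4 Proof of Theorem 5

Fix an instance $\mathcal M$. Let $U_k$ be the expected return of one episode of $\nu^k$ on it. Let $U_{j,k}$ be the expected return of an episode of $\nu^k$ that follows one episode of $\nu^j$. Put $C=\mathbb E\max_\pi|V^\pi|$.

Let $\mathcal M^N$ consist of $N$ independent copies of $\mathcal M$, one of which is chosen uniformly at the start of each episode. Condition on the sequence of copies. Episode $k$ has expected return $U_k$ if its copy is new, and $U_{j,k}$ if the copy was used only in episode $j$. In every case the expected return is at most $C$ in absolute value.

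For fixed $k$, it follows that $J_k(\mathcal M^N)\to U_k$ as $N\to\infty$. So $U_k$ is nondecreasing, with a finite limit $U_\infty$.

**Part 1.** For a single cell, $U_k=c+(\mu_x-c)\nu_x^k((c,\infty))$. Monotonicity of $U_k$ gives the claim.

**The limit rule.** Realize the variables $Z^k\sim\nu_x^k$ as quantiles of one uniform variable. By part 1, $\max(Z^k,\mu_x)$ is nonincreasing and $\min(Z^k,\mu_x)$ is nondecreasing. Hence $Z^k$ converges, and
$$|Z^k-\mu_x|\le|Z^1-\mu_x|. \tag{4}$$
By dominated convergence, it converges in $L^2$. The same holds at the random record $xy$. The limit laws therefore form a local rule $\nu^\infty$.

Posterior means converge to $\theta$ as the record grows. So (4) also shows that $\nu^\infty$ is consistent whenever $\nu^1$ is.

**Part 2.** Suppose that $\nu^\infty$ is neither greedy nor balanced. Choose $(x,c)$ and $(x',c')$ by Lemma B.2. The functions $\gamma(x,\cdot)$ and $\delta(x',\cdot)$ are right-continuous, so we may assume that $c$ and $c'$ are not atoms of the respective limit laws. Let $\mathcal M$ be the instance of Appendix A.2 for $\nu^\infty$, and put $\Delta=\gamma H/20$.

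Run the coupling of Appendix A.2 with $\nu^j$ in the first episode and $\nu^k$ in the second, drawing all surrogates as quantiles. As $j,k\to\infty$, every i.i.d. summand and every correction bound used for (2) and (3) converges in $L^1$. Those estimates therefore hold up to $o(1)$. The rest of that proof uses no other property of the rule. Thus
$$\limsup_{j,k\to\infty}U_{j,k}\le U_\infty-\Delta .$$

Now take $k=\lceil\eta N\rceil$ in $\mathcal M^N$. The number of earlier visits to the current copy converges to a Poisson variable of mean $\eta$. Given exactly one earlier visit, its time is uniform on $\{1,\dots,k-1\}$. Hence
$$\limsup_{N\to\infty}J_{\lceil\eta N\rceil}(\mathcal M^N)\le U_\infty-\eta e^{-\eta}\Delta+C\eta^2 .$$
For small $\eta$, this is below $U_\infty$. But the schedule is drop-free, so the left side is at least $U_j$ for every fixed $j$. This is a contradiction.

Finally, a consistent balanced rule is TS, by Appendix A.3. ∎

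### A.5 Proof of Theorem 6

**Sufficiency.** A law that is unimodal about $1$ is a mixture of the point mass at $1$ and uniform laws on intervals with endpoint $1$. It suffices to show, for each component, that one observation cannot lower its expected return. Appendix A.1 handles the point mass.

At the belief $N(m,\Sigma)$, define
$$F(\lambda)=\mathbb E\max_\pi\big\{\lambda(\langle z_\pi,m\rangle+c_\pi)+\langle z_\pi,w'-m\rangle\big\}.$$
The agent plays a maximizer. For fixed $w'$, the maximum is piecewise linear in $\lambda$, and its slope is the posterior mean return of that maximizer. If $\lambda$ is uniform between $1$ and $b$, the expected return is therefore
$$\frac{F(b)-F(1)}{b-1}. \tag{5}$$

One observation replaces $\Sigma$ by $\Sigma-D$ for some $D\succeq0$, and adds an $N(0,D)$ increment to $m$. Averaged over that observation, the law of $\lambda m+w'-m$ changes from $N(\lambda m,\Sigma)$ to $N(\lambda m,\Sigma+(\lambda^2-1)D)$.

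By Jensen's inequality, the expected change in $F(\lambda)$ is nonnegative for $\lambda\ge1$ and nonpositive for $\lambda\le1$. So (5) cannot decrease in expectation.

**Necessity.** Fix $\lambda_0,L,t>0$. Let $w_0,\dots,w_n$ be independent standard Gaussians, and let $g$ be another.

The initial state has two actions, with features $te_0/2$ and $-te_0/2$. The second leads only to zero rewards. The first leads to the known reward $-tL/\lambda_0$ and then to one of $n$ states, chosen uniformly. State $j$ has two actions, with features $\pm tLe_j/\mathbb E|g|$.

Before an episode, the posterior mean $m_0$ of $w_0$ has law $N(0,\tau)$, and its posterior variance is $1-\tau$. In episode 1, $\tau=0$. In episode 2, $\tau=t^2/(4+t^2)$, whichever action was played first.

Before either episode, at most one of $w_1,\dots,w_n$ has been observed. As $n\to\infty$, the surrogate value of the last step tends to $tL/\lambda$, and its posterior mean value tends to zero in $L^1$. In the limit, the first action is chosen exactly when
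$$\lambda(m_0-L/\lambda_0)+L+\sqrt{1-\tau}\,g>0 .$$
Ties have probability zero. Let $F_\tau(\lambda)$ be the expected positive part of the left side, so that
$$F_\tau(\lambda)=\mathbb E\Big(L(1-\lambda/\lambda_0)+\sqrt{1+(\lambda^2-1)\tau}\;g\Big)_+ .$$
Since $\mathbb Em_0=0$, the limiting expected return given $\lambda$ is
$$t\,\mathbb E\big[(m_0-L/\lambda_0)\mathbf 1\{\text{first action}\}\big]=t\,F_\tau'(\lambda).$$

A drop-free agent must thus satisfy $\int(F_\tau'-F_0')\,d\rho\ge0$ for all $\tau\in(0,1)$. Divide by $\tau$ and let $\tau\downarrow0$. Smoothness and compact support justify passing to the limit. With $\varphi$ the standard normal density and $\eta=\lambda_0/L$, we obtain
$$\int\frac{d}{d\lambda}\Big[(\lambda^2-1)\,\varphi\Big(\frac{\lambda-\lambda_0}{\eta}\Big)\Big]\rho(d\lambda)\ge0\qquad\text{for all }\lambda_0,\eta>0 .$$

Let $\chi\ge0$ be smooth with compact support in $(0,\infty)$. Multiply by $\chi(\lambda_0)/\eta$, integrate over $\lambda_0$, and let $\eta\downarrow0$. Gaussian smoothing converges in $C^1$, so
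$$\int\big[(\lambda^2-1)\chi(\lambda)\big]'\rho(d\lambda)\ge0 .$$
The distributional derivative of $\rho$ is therefore nonnegative on $(0,1)$ and nonpositive on $(1,\infty)$. This is the stated unimodality. ∎

### A.6 Proof of Theorem 7

A local rule that learns and is drop-free must sample rewards from the posterior, by Theorem 1 applied to instances with known transitions. It is therefore enough to prove the collapse for PSRL and for every learning rule that samples rewards in this way.

Put $\eta=\varepsilon/4$. Choose an integer $r$ with $1/(r+2)\le\eta$. Give every unknown quantity an offline record of $r$ failures, so that its posterior is $\mathrm{Beta}(1,r+1)$. Choose $A$ so large that the expected maximum $u$ of $A$ independent such variables is at least $1-\eta$.

**The instance.** The initial state has $A$ actions with reward zero. Action $a$ leads to the state *open* with unknown success probability $p_a$, and otherwise to *safe*. From *safe*, the agent collects the known total reward $\ell=u-\eta$. From *open*, it receives zero and moves uniformly to one of $S$ final states. Each final state has $A$ unknown Bernoulli rewards.

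Episode 1 reaches *open* with probability $1/(r+2)$, so
$$J_1\ge(1-\eta)(1-2\eta)\ge1-\varepsilon .$$

**An auxiliary instance.** Keep the initial state, but let *open* pay a known $1$ and *safe* a known $0$. The expected optimal value is $u$. The expected return in episode $k$ is the probability $q_k$ of reaching *open*.

A learning rule has $q_k\ge1-2\eta$ for some $k$. So does PSRL, by Theorem 2, because here it is TS on a Bernoulli bandit. Fix such a $k$, which does not depend on $S$.

**Comparison.** In each of the first $k$ episodes of the original instance, at most $k$ final states have changed records. The surrogate value of *open* is therefore within $k/S$ of an average of $S$ i.i.d. variables with mean $u$. With probability tending to one as $S\to\infty$, it exceeds $\ell$ in all these episodes.

As long as it does, the agent picks the action with the largest surrogate $p_a$, exactly as in the auxiliary instance. Coupling the two runs shows that episode $k$ reaches *open* with probability $q_k+o(1)$.

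The final state is then new with probability at least $1-k/S$. At a new state, the expected reward is $1/(r+2)\le\eta$. Hence
$$J_k\le(1-q_k)+\eta+o(1)\le3\eta+o(1),$$
which is at most $\varepsilon$ for large $S$. ∎

### A.7 Proof of Proposition 8

Condition on the earlier coins and TS episodes, omitting the trajectories that the algorithm discards. The posterior is then $\beta_k$. Write $G_k=G(\beta_k)$ and $R_k=R(\beta_k)$. The conditional suboptimality is $\Lambda_k=G_k+p_k(R_k-G_k)$. Both cases in the definition of $p_k$ give
$$G_k\le\Lambda_k\le(1+\varepsilon)G_k,\qquad\Lambda_k\le(1+1/\varepsilon)p_kR_k .$$

The process $G_k$ is a minimum of finitely many martingales, so it is a supermartingale. For $j\le k$, it follows that $\mathbb EG_k\le\min\{G_1,\mathbb E\Lambda_j\}$. This proves the first inequality.

For the second, generate an ordinary TS run with beliefs $\beta_1',\beta_2',\dots$. Use its $i$-th episode as the $i$-th TS episode of Algorithm 1, with independent uniform variables for the coins. Since $R\ge0$,
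$$\sum_{k\le K}\mathbb E[p_kR_k]=\mathbb E\sum_{k\le K}R_k\mathbf 1\{\text{episode }k\text{ uses TS}\}\le\mathbb E\sum_{i\le K}R(\beta_i').$$
The right side equals $\mathrm{BayesRegret}_{\rm TS}(K)$. ∎

## B Auxiliary Lemmas

**Lemma B.1.** *Let $w=w^\perp+\xi\psi$ be integrable, where $\psi$ is a fixed vector and the scalar $\xi$ is independent of $w^\perp$. Suppose that, given $w$, the observation $y$ has a density $f(y\mid\xi)$ with monotone likelihood ratio. If $\pi(w)$ maximizes $\langle z_\pi,w\rangle+c_\pi$ over a finite set, then*
$$\mathbb E\big\langle z_{\pi(w)},\ \mathbb E[w\mid y]-\mathbb Ew\big\rangle\ge0 .$$

*Proof.* We have $\mathbb E[w\mid y]-\mathbb Ew=g(y)\psi$, where $g(y)=\mathbb E[\xi\mid y]-\mathbb E\xi$.

Under monotone likelihood ratio, the posterior of $\xi$ is stochastically increasing in $y$, and $y$ is stochastically increasing in $\xi$ (see Milgrom, 1981). So $g$ is nondecreasing. Hence $\bar g(\xi)=\mathbb E[g(y)\mid\xi]$ is nondecreasing, and it has mean zero.

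Fix $w^\perp$. Let $\pi$ and $\pi'$ be the maximizers at $\xi<\xi'$. Adding their optimality inequalities gives $\langle z_{\pi'}-z_\pi,\psi\rangle\ge0$. Thus $\langle z_{\pi(w)},\psi\rangle$ is also nondecreasing in $\xi$.

Two nondecreasing functions of one real random variable have nonnegative covariance. Therefore $\mathbb E[\bar g(\xi)\langle z_{\pi(w)},\psi\rangle\mid w^\perp]\ge0$. Averaging over $w^\perp$ completes the proof. ∎

**Lemma B.2.** *If $\gamma(x,c)=0$ for all $c$, then $\nu_x$ is the point mass at $\mu_x$. If $\delta(x,c)=0$ for all $c$, then $\nu_x^+=\nu_x$.*

*Proof.* In the first case, the finite signed measure $(z-\mu_x)\nu_x(dz)$ vanishes on every half-line $(c,\infty)$. It is therefore zero.

In the second case, let $\bar z$ be the essential supremum of $Z$. For $c<\bar z$ we have $\mathbb P(Z>c)>0$, so
$$\mathbb E(Z^+-c)_+=\mathbb E(Z-c)_+ .$$
If $\bar z$ is finite, continuity shows that both sides vanish at $\bar z$, and hence above it. The identity thus holds for every $c$. Taking right derivatives gives $\mathbb P(Z^+>c)=\mathbb P(Z>c)$ for every $c$. ∎
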